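# Localized Quasi-Monte Carlo Transport Beats the Monte Carlo Rate Uniformly in Time and Dimension for Weakly Dependent Analytic Filtering Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle filters for spatially extended systems need localization, and localization introduces a bias. On lattices of dimension two or more, the known trade-off between this bias and the sampling error of the block particle filter gives no algebraic rate in the ensemble size $N$.

We construct an ensemble filter that transports quasi-Monte Carlo points by a mixture flow, with mixture weights localized by inclusion–exclusion over small clusters of sites. We consider analytic finite-range models on graphs of bounded degree whose transitions depend weakly on the previous analysis state. For every $\alpha<1$, if this dependence is below an $\alpha$-dependent threshold, local analytic observables and local marginal densities converge to those of the exact Bayesian filter at rate $N^{-\alpha}$. The bound is deterministic, holds for a suitable lattice point set of any prime size, and is uniform in time and in the number of sites. One cycle costs $O(N^{2-\alpha})$ operations per site, counting one-site kernel evaluations as single operations.

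The assumptions allow arbitrarily strong analytic Lipschitz dynamics if all sites are observed accurately enough and the process noise has a bounded analytic log-derivative. For Gaussian process noise we obtain the density estimate under a bound on the innovations. For equally weighted ensembles, no exponent above one is possible.

**Keywords.** Data assimilation • Localization • Mixture weights • Transported quasi-Monte Carlo • Cluster expansion

**2020 Mathematics Subject Classification.** 60G35 • 62M20 • 65C35 • 65D32 • 82B20

## 1 Introduction

An ensemble filter represents the law $\pi_t$ of a hidden state $x_t$, given observations $y_1,\dots,y_t$, by $N$ particles. In data assimilation the state is a field $x_t=(x_{t,v})_{v\in V}$ on a large grid, and each particle costs one run of the forecast model. One would therefore like a bound

$$
\Big|\frac1N\sum_{i=1}^N F(x_t^{(i)})-\pi_t(F)\Big|\le CN^{-\alpha}\tag{1.1}
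$$

for local observables $F$, with $\alpha$ large and $C$ independent of $t$ and $|V|$.

Two existing methods address different parts of (1.1). The block particle filter of Rebeschini and van Handel (2015) has a local error that is uniform in $t$ and $|V|$ under a weak dependence condition. At the centre of a block of side $b$ in $\mathbb Z^d$, their bound has the form $e^{-cb}+e^{Cb^d}N^{-1/2}$. Optimizing over $b$ gives $\exp(-c(\log N)^{1/d})$.

Klebanov, Schillings and Wrischnig (2026) aim at a better exponent. They use the fact that the forecast and analysis laws generated by an ensemble are mixtures, and sample these by transported quasi-Monte Carlo (TQMC). Their experiments show gains in two and three variables but none in forty, and they prove no rate for TQMC. They ask whether localization can create the low effective dimension that quasi-Monte Carlo (QMC) needs. The difficulty is that all coordinates of a homogeneous field are equally important.

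We answer this question affirmatively for weakly dependent analytic models, with the exact Bayesian filter as the limit. The velocity of a mixture transport at a site $v$ is an ensemble average whose weights are products over all sites. We restrict these products to small sets of sites and combine the resulting averages by inclusion–exclusion. We keep a set if it lies in a connected set of at most $L\asymp\log N$ sites. The bias then decays exponentially in $L$, while the sampling error is amplified by $e^{O(L)}$ in place of $e^{O(L^d)}$.

| | Block particle filter on $\mathbb Z^d$ | Global TQMC filters | This paper |
|---|---|---|---|
| Weights | one block | all sites | small clusters |
| New ensemble | resampling | mixture transport | localized mixture transport |
| Proved error, uniform in time and dimension | $\exp(-c(\log N)^{1/d})$ at block centres | none | $N^{-\alpha}$ at every site |
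| Main assumptions | weak dependence, two-sided density bounds | – | weak dependence (threshold depends on $\alpha<1$), analyticity |

**Contributions.**

**(C1) A localized mixture transport.** Algorithm 1 is recursive and deterministic, and it uses neither resampling nor a partition into blocks.

**(C2) Point sets that are good near every site.** On every graph of bounded degree there are lattice rules whose local discrepancies are all of order close to $1/N$, however large the graph is (Proposition 6.1).

**(C3) Uniform convergence faster than Monte Carlo.** Under Assumption 5.1, with constants depending on $\alpha$, we prove (1.1) for any prescribed $\alpha<1$. We obtain the same rate for local densities, at nearly linear cost (Theorem 6.2).

**(C4) Models and optimality.** We verify the assumption for accurately observed strong dynamics and for weak dynamics with nonlinear observations, in both cases for noise with bounded log-derivative (Corollary 7.1). We treat Gaussian noise for bounded innovations (Corollary 7.2). Equally weighted ensembles cannot have an exponent above one (Proposition 7.3).

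**Outline.** Sections 2 and 3 contain related work and notation. Section 4 defines the localization, and Section 5 states the filtering problem. Section 6 gives the algorithm and the main theorem, which Section 7 applies to state-space models. Section 8 concludes. The appendices contain the auxiliary results.

## 2 Related Work

Global importance weights collapse in high dimension (Snyder et al., 2008), and many local particle filters have been proposed in response (Poterjoy, 2016; Farchi and Bocquet, 2018). The closest theory is that of Rebeschini and van Handel (2015). It needs no smoothness, and its extension (Rebeschini and van Handel, 2014) allows strong dependence in time at each site. Our assumptions do not contain theirs; the improvement is in the rate.

Cheng, Sanz-Alonso and Waniorek (2026) prove time-uniform accuracy of localized ensemble Kalman filters, with a persistent localization term proportional to the coupling. Locality also gives dimension-free behaviour for Gibbs samplers (Morzfeld, Tong and Marzouk, 2019), whose averages converge at the Monte Carlo rate. It has been used for score estimation as well (Gottwald et al., 2025).

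QMC filters in fixed dimension were developed by Fearnhead (2005) and Gerber and Chopin (2015). The mixture flow is due to Klebanov and Sullivan (2023). We use their averaging of component velocities with a different path for each component. Rates close to $1/N$ for flow-based importance sampling of one fixed target appear in Zeng and Chen (2026) and Chen and Yu (2026). Dimension-free QMC rates usually rest on coordinates of decreasing importance (Sloan and Woźniakowski, 1998; Nichols and Kuo, 2014). We know of no earlier ensemble filter with a proved bound (1.1), with $\alpha>1/2$, for coupled homogeneous nonlinear systems.

Several of our tools are borrowed:

- Inclusion–exclusion over clusters comes from statistical physics (Kikuchi, 1951; Rigol, Bryant and Singh, 2006). Cocco and Monasson (2011) apply it to sampled data.
- Truncating a cluster expansion at logarithmic order is standard in approximate counting (Helmuth, Perkins and Regts, 2020).
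- Deducing contraction from holomorphy follows Earle and Hamilton (1970).
- The fast summation follows the idea of Greengard and Strain (1991).

## 3 Notation

Let $V$ be the vertex set of a finite connected graph with degrees at most $\Delta\ge1$. We write $\bar v$ for the set consisting of $v$ and its neighbours, and $\bar A=\bigcup_{v\in A}\bar v$. For nonempty $B\subseteq V$, let $\tau(B)$ be the least cardinality of a connected set containing $B$. Then $\tau$ is increasing, and

$$
|B|\le\tau(B),\qquad \tau(\bar B)\le(\Delta+1)\tau(B),\qquad \tau(B\cup B')\le\tau(B)+\tau(B')\ \text{ if }B\cap B'\ne\emptyset .\tag{3.1}
$$

A connected set of $n$ sites containing $v$ is the range of a walk of length $2(n-1)$ from $v$. Hence

$$
\#\{B\ni v:\tau(B)=n\}\le(2\Delta^2)^n,\qquad \#\{B\ni v:\tau(B)\le L\}\le(4\Delta^2)^L .\tag{3.2}
$$

We put $x_B=(x_v)_{v\in B}$ and $S_a=\{z\in\mathbb C:|\operatorname{Im}z|<a\}$. A holomorphic function is called *real* if it is real at real arguments. Measures and their densities share a symbol, and $\mu(F)=\int F\,d\mu$.

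## 4 Localization of Mixture Weights by Inclusion–Exclusion

Fix a nonempty *root* $D\subseteq V$, functions $g=(g_u)_{u\in V}$ and $j=(j_u)_{u\in D}$ on $\mathbb R^V$, and a linear functional $\mu$. For $A\supseteq D$ define

$$
Z_A[\mu]=\mu\Big(\prod_{u\in A}g_u\Big),\qquad 
R_A[\mu]=\frac1{Z_A[\mu]}\,\mu\Big(\prod_{u\in D}j_u\prod_{u\in A\setminus D}g_u\Big).
$$

If $\mu$ is an empirical measure, $R_A$ is the ensemble average of $\prod_{u\in D}j_u/g_u$ with weights proportional to $\prod_{u\in A}g_u$. The global average is $R_V$. We localize it by setting

$$
W_B[\mu]=\sum_{D\subseteq A\subseteq B}(-1)^{|B\setminus A|}R_A[\mu],\qquad 
R^L[\mu]=\sum_{B\supseteq D,\ \tau(B)\le L}W_B[\mu].\tag{4.1}
$$

By Möbius inversion, the $W_B$ are the unique numbers satisfying $R_A=\sum_{D\subseteq B\subseteq A}W_B$ for all $A\supseteq D$. Thus $R^L$ truncates an exact expansion of $R_V$. Every weight that it uses has at most $L$ factors.

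## 5 The Filtering Problem on a Graph

Suppose the coordinates $x_{t,v}$ are conditionally independent given $x_{t-1}$, and the law of each depends only on $x_{t-1,\bar v}$. Suppose also that the likelihood is a product over sites. After centring and scaling the coordinates, possibly using the data, the filter recursion takes the form

$$
\pi_0=\lambda_0,\qquad 
\pi_t(x)\propto\lambda_t(x)\int\prod_{v\in V}k_{t,v}(x'_{\bar v},x_v)\,\pi_{t-1}(dx'),\qquad 
\lambda_t(x)=\prod_{v\in V}\lambda_{t,v}(x_v).\tag{5.1}
$$

Typically $\lambda_{t,v}$ is the posterior at site $v$ when the previous state is frozen at a nominal value. The factor $k_{t,v}$ then accounts for the deviation from that value.

**Assumption 5.1** (with constants $M\ge1$ and $\kappa,\varepsilon>0$). The following hold for all $t$ and $v$.

**(A1)** The probability density $\lambda_{t,v}$ is holomorphic and zero-free on $S_2$. For $z\in S_2$ with $\pm\operatorname{Re}z\ge0$ and for $h\ge0$,
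$$|\lambda_{t,v}(z\pm h)|\le Me^{-h/M}|\lambda_{t,v}(z)| .$$

**(A2)** The function $k_{t,v}$ is real and holomorphic on $S_2^{\bar v}\times S_2$, where
$$|k_{t,v}(x',z)-1|\le\varepsilon E_v(x'),\qquad E_v(x'):=\exp\Big(\kappa\sum_{w\in\bar v}|\operatorname{Re}x'_w|\Big).$$

We allow $k_{t,v}$ to change sign, which will be useful for Gaussian noise. For the constants chosen below, Lemma B.4 shows that (5.1) still defines probability densities.

## 6 The Cluster-Localized TQMC Filter

If $\pi_{t-1}$ in (5.1) is replaced by an empirical measure, the result is a mixture of product densities. Each component can be transported site by site. Dropping the index $t$, define

$$
\begin{aligned}
G_v(x')&=\int k_v(x',z)\lambda_v(z)\,dz,\qquad k_v^s=(1-s)G_v+sk_v,\\
J_v(x',z)&=\frac1{\lambda_v(z)}\int_{-\infty}^z\big(G_v(x')-k_v(x',h)\big)\lambda_v(h)\,dh .
\end{aligned}
$$

These functions satisfy the one-site continuity equation

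$$
\partial_s(\lambda_vk_v^s)+\partial_z(\lambda_vJ_v)=0.\tag{6.1}
$$

The velocity of the whole mixture at site $v$, flow time $s$ and position $x$ is $R_V$, for the choice

$$
D=\{v\},\qquad j_v=J_{t,v}(\cdot,x_v),\qquad g_u=k^s_{t,u}(\cdot,x_u).\tag{6.2}
$$

The algorithm uses $R^L$ in its place.

> **Algorithm 1 (cluster-localized TQMC filter).**
>
> **Inputs:** points $q^{(1)},\dots,q^{(N)}\in(0,1)^V$ and a cluster size $L$.
>
> Let $\Lambda_{t,v}$ be the distribution function of $\lambda_{t,v}$, and put $\xi^{(i)}_{t,v}=\Lambda_{t,v}^{-1}(q_v^{(i)})$. Write $\hat\pi_t=N^{-1}\sum_i\delta_{x_t^{(i)}}$.
>
> **Initialize:** $x_0^{(i)}=\xi_0^{(i)}$.
>
> **For** $t=1,2,\dots$:
>
> 1. **Velocity.** Define $b_{t,v}(s,x)=R^L[\hat\pi_{t-1}]$ with the choice (6.2).
> 2. **Transport.** Solve $\dot X=b_t(s,X)$ with $X(0)=\xi_t^{(i)}$. Let $x_t^{(i)}\in\mathbb R^V$ be any point within $1/N$ of $X(1)$ in the maximum norm.
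> 3. **Local densities (optional).** Set $\hat p_{t,D}(x_D)=R^L[\hat\pi_{t-1}]\prod_{u\in D}\lambda_{t,u}(x_u)$, now with $g_u=G_{t,u}$ and $j_u=k_{t,u}(\cdot,x_u)$.

### 6.1 Point Sets with Small Local Discrepancy

Fix $\beta\in(1/2,1)$ and put $\vartheta=1-\beta$. For nonempty $B\subseteq V$ define

$$
\mathcal D_B^2=\int_{(0,1)^B}\Big(\frac1N\sum_{i=1}^N\prod_{w\in B}\big(p_w-\mathbf 1\{q_w^{(i)}\le p_w\}\big)\Big)^2\prod_{w\in B}\frac{dp_w}{(p_w(1-p_w))^{1+\vartheta}} .
$$

**Proposition 6.1.** *There is $K_0=K_0(\beta,\Delta)\ge1$ such that, for every prime $N$, some shifted rank-one lattice with $N$ points satisfies*

$$
\mathcal D_B\le K_0^{\tau(B)}N^{-\beta}\qquad\text{for all nonempty }B\subseteq V.\tag{6.3}
$$

The proof is in Appendix A. The point set depends only on the graph, $N$ and $\beta$. It is reused in every cycle.

### 6.2 Convergence Analysis

To measure cost, we count each of the following as one operation:

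- an arithmetic operation, comparison or rounding;
- an evaluation of $\Lambda_{t,v}^{-1}$ or $G_{t,v}$;
- an evaluation of one Taylor coefficient in $z$ of $k_{t,v}(x',z)$ or $J_{t,v}(x',z)$.

**Theorem 6.2.** *Let $\alpha\in(0,1)$, $M\ge1$ and $\beta=(1+\alpha)/2$. There are $\kappa,\varepsilon,c,C>0$, depending only on $\alpha$, $M$ and $\Delta$, with the following property.*

*Suppose Assumption 5.1 holds, $N\ge2$, the points satisfy (6.3), and $L=\lfloor c\log N\rfloor$. Then Algorithm 1 is well defined, and the following hold for all $t\ge1$ and all nonempty $D\subseteq V$.*

*(a) If $F$ is holomorphic on $S_2^D$ and $|F(x)|\le\exp(\kappa\sum_{w\in D}|\operatorname{Re}x_w|)$, then*
$$|\hat\pi_t(F)-\pi_t(F)|\le C^{\tau(D)}N^{-\alpha}.$$

*(b) If $g_u=G_{t,u}$, and each $j_u$ is holomorphic on $S_2^{\bar u}$ with $|j_u|\le E_u$, then*
$$|R^L[\hat\pi_{t-1}]-R_V[\pi_{t-1}]|\le C^{\tau(D)}N^{-\alpha}.$$
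*In particular, the marginal $\pi_{t,D}$ of $\pi_t$ satisfies $\|\hat p_{t,D}-\pi_{t,D}\|_{L^1}\le(2C)^{\tau(D)}N^{-\alpha}$.*

*(c) Steps 1 and 2 can be carried out in at most $C|V|N^{2-\alpha}$ operations per cycle.*

Up to constant factors, part (a) covers polynomials, trigonometric functions and Gaussian kernels.

The proof compares velocities and not ensembles. It uses a strong norm to keep the computed velocity local, and a weak norm to measure its error.

**Proof.** Appendices A and B fix $\kappa$ and a constant $K$. Appendix B defines a *field* as a family $b=(b_{v,B})$ of cluster terms. It introduces norms $\|b\|_\theta$, $\theta\ge1$, in which the term $b_{v,B}$ has weight $\theta^{\tau(B)}(2K)^{|B|}$. The image of $\lambda_t$ under the flow of $b$ is denoted by $\mu_{t,b}$. The field $\Phi_t(b)$ has the terms $W_B[\mu_{t-1,b}]$ for the choice (6.2).

*Choice of constants.* Let $C_2$ be the constant of Lemma B.5, which does not depend on $\theta$, and put $C_*=16\Delta^2KC_2$. Choose $\theta\ge K_0$ so large that

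$$
c:=\frac{\beta}{\log(16\theta C_*)}\quad\text{satisfies}\quad c\log\theta\ge\alpha,
$$

and that $c$ is as small as Lemma B.6 requires. Set $\varepsilon=\varepsilon_\theta/(64M^2)$, with $\varepsilon_\theta$ from (B.3). Then

$$
(16\theta C_*)^L\le N^\beta,\qquad \theta^{-L}\le\theta N^{-\alpha}.\tag{6.4}
$$

Since $\varepsilon_\theta\le\varepsilon_1$, Lemma B.4 applies in both norms $\|\cdot\|_\theta$ and $\|\cdot\|_1$. The exact fields $b_0^*=0$ and $b_t^*=\Phi_t(b_{t-1}^*)$ therefore satisfy $\|b_t^*\|_\theta\le1/16$ and $\pi_t=\mu_{t,b_t^*}$.

*The computed fields stay local.* Put $b_0=0$, and regard the velocity $b_t$ of the algorithm as a real field through (4.1). We claim that $\|b_t\|_\theta\le1/8$ for all $t$.

Assume this at time $t-1$. Let $P_L$ delete all terms with $\tau(B)>L$. By Lemma B.5 and (3.2), no denominator in the algorithm vanishes, and

$$
b_t=P_L\Phi_t(b_{t-1})+e_t,\qquad e_t=P_Le_t,\qquad \|e_t\|_1\le C_*^LN^{-\beta}\le(16\theta)^{-L}.
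$$

If $L=0$, then $e_t=0$. Otherwise $\|e_t\|_\theta\le\theta^L\|e_t\|_1\le1/16$. Lemma B.4 gives $\|\Phi_t(b_{t-1})\|_\theta\le1/16$, and the claim follows.

*Errors do not accumulate.* The deleted terms have $\|\cdot\|_1$-norm at most $\theta^{-L}$. The contraction in Lemma B.4 gives

$$
\|b_t-b_t^*\|_1\le\tfrac12\|b_{t-1}-b_{t-1}^*\|_1+2\theta^{-L},
\qquad\text{so}\qquad \sup_t\|b_t-b_t^*\|_1\le4\theta^{-L}.\tag{6.5}
$$

*Part (a).* Lemma B.5 gives $|\hat\pi_t(F)-\mu_{t,b_t}(F)|\le C_2^{\tau(D)}N^{-\beta}$. By (B.1), (B.2) and (6.5),
$$|\mu_{t,b_t}(F)-\pi_t(F)|\le32(em_0)^{|D|}\theta^{-L},$$
where $m_0=\pi\sqrt M$. Now use (6.4).

*Part (b).* Put $\mu=\mu_{t-1,b_{t-1}}$, and split the error as

$$
\underbrace{R^L[\hat\pi_{t-1}]-R^L[\mu]}_{\text{sampling}}
+\underbrace{R^L[\mu]-R_V[\mu]}_{\text{localization}}
+\underbrace{R_V[\mu]-R_V[\pi_{t-1}]}_{\text{inherited error}} .
$$

The first term is at most $\theta^{-L}$ in modulus, by Lemma B.5, (3.2) and (6.4). The second is at most $C^{\tau(D)}\theta^{-L}$, by Lemma B.3(c). The same lemma with $\theta=1$ bounds $|R_V[\mu_{t-1,b}]|$ by $C^{|D|}$ on $\|b\|_1\le1/4$. So (B.2) and (6.5) bound the third term by $32C^{|D|}\theta^{-L}$.

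For the density, take $j_u=k_{t,u}(\cdot,x_u)$, which satisfies $|j_u|\le2E_u$. By (5.1), $\pi_{t,D}=R_V[\pi_{t-1}]\prod_{u\in D}\lambda_{t,u}$. Use linearity in each $j_u$ and integrate over $x_D$.

*Part (c)* is Lemma B.6. ∎

## 7 Application to State-Space Models

Consider the dynamics

$$
x_{t,v}=f_v(x_{t-1,\bar v})+\eta_{t,v},\qquad \eta_{t,v}\overset{\text{i.i.d.}}{\sim}\rho .\tag{7.1}
$$

Assume that each $f_v$ is real and holomorphic on $S_a^{\bar v}$, with $|\partial_wf_v|\le\Gamma$ there. The drift need not be bounded. In all cases below, Algorithm 1 evaluates $f$ only at the $N$ particles and at one nominal state in each cycle.

**Corollary 7.1.** *Fix $\alpha<1$. In each of the following cases, Theorem 6.2 applies to the Bayesian filter of (7.1) after centring and scaling the coordinates.*

*(i) **Accurate observations.** The function $\log\rho$ is holomorphic on $S_a$ with $|(\log\rho)'|\le\Gamma'$. The observations are conditionally independent with $y_{t,v}\sim\mathcal N(x_{t,v},r^2)$, and $x_0\sim\mathcal N(y_0,r^2I)$ for some $y_0$. Finally, $r\le r_0(\alpha,\Delta,a,\Gamma,\Gamma')$. The conclusion then holds for every observation sequence.*

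*(ii) **Weak dynamics, nonlinear observations.** The density $\rho$ is standard logistic, and $x_0$ has independent coordinates with density $\rho$. The likelihood is $\prod_v\ell_{t,v}(x_v)$, where $\log\ell_{t,v}$ is holomorphic on $S_a$ with $|\log\ell_{t,v}|\le\Gamma'$. Finally, $\Gamma\le\Gamma_0(\alpha,\Delta,a,\Gamma')$.*

Case (i) includes logistic and Student noise and allows any $\Gamma$. Case (ii) includes unobserved sites, and also arctangent observations with Gaussian errors and bounded data.

**Proof.** Write $x_t=c_t+r\xi$. In case (i) take $c_t=y_t$. In case (ii) take $c_0=0$, $c_t=f(c_{t-1})$ and $r=\min(a,1)/2$. Put
$$\iota=c_{t,v}-f_v(c_{t-1}),\qquad \delta(\xi')=f_v(c_{t-1}+r\xi')-f_v(c_{t-1}).$$
With $\ell_{t,v}$ the one-site likelihood, (5.1) holds for

$$
\lambda_{t,v}(z)\propto\ell_{t,v}(c_{t,v}+rz)\,\rho(\iota+rz),\qquad 
k_{t,v}(\xi',z)=\frac{\rho(\iota+rz-\delta(\xi'))}{\rho(\iota+rz)} .
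$$

In case (i), with $r\Gamma'\le1$, the ratio in (A1) is at most $e^{-h^2/2+h}\le e^{2-h}$. So $M=8$ works. In case (ii), $\iota=0$ and $|\rho(z)|$ is comparable to $e^{-|\operatorname{Re}z|}$ on $S_2$. So (A1) holds with $M=M(a,\Gamma')$. The same bounds apply to $\lambda_0$.

Put $n=\sum_{w\in\bar v}|\xi'_w|$. On $S_2^{\bar v}$ we have $|\delta|\le r\Gamma n$ and $|\operatorname{Im}\delta|\le2(\Delta+1)r\Gamma$. For small $r$, respectively small $\Gamma$, all arguments of $\rho$ lie in a strip where $(\log\rho)'$ is bounded. Hence $|\log k_{t,v}|\le\delta_0n$, where $\delta_0$ is a constant multiple of $r\Gamma$. If $\delta_0\le\kappa$, convexity gives

$$
|k_{t,v}-1|\le e^{\delta_0n}-1\le\frac{\delta_0}\kappa e^{\kappa n}\le\frac{\delta_0}{\kappa}e^{2\kappa(\Delta+1)}E_v .
$$

This is (A2) once $\delta_0$ is small. ∎

Gaussian noise has an unbounded log-derivative, so this argument fails for it. We handle it by writing a Gaussian exactly as the convolution of an exponentially tailed density and a signed kernel.

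**Corollary 7.2 (Gaussian noise).** *Let $\rho$ be standard normal, let the observations be as in Corollary 7.1(i), and let $x_0\sim\mathcal N(y_0,\bar r^2I)$ with $\bar r^2=r^2/(1+r^2)$. For each $\alpha<1$ there are $r_0,c_0,C>0$, depending only on $\alpha,\Delta,a,\Gamma$, with the following property. Suppose $r\le r_0$ and*
$$|y_{t,v}-f_v(y_{t-1})|\le c_0/r\qquad\text{for all }t,v.$$
*Then, for prime $N$, Algorithm 1 with two coordinates per site yields estimates of the filter's marginal densities on $D$ with $L^1$ error at most $C^{\tau(D)}N^{-\alpha}$, for all $t\ge1$ and all $D$.*

**Proof.** Put $\iota=y_{t,v}-f_v(y_{t-1})$ and $\delta=f_v(x')-f_v(y_{t-1})$, and use the variable $X_v=(x_{t,v}-y_{t,v})/\bar r$. Let $\varphi$ be the standard normal density. Completing the square shows that likelihood times transition density is proportional to

$$
\prod_ve^{\psi_v}\varphi(X_v-m_v),\qquad m_v=\bar r(\delta-\iota),\qquad \psi_v=\frac{\iota\delta-\delta^2/2}{1+r^2}.
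$$

Let $\varrho(z)=\frac18\operatorname{sech}(\pi z/8)$ and $\chi(\eta)=e^{8\sigma^2}\cos(4\sigma\eta)$, where $\sigma\in(0,1]$. The Fourier transforms of $\varrho$ and $\chi\varphi$ are $1/\cosh(4\omega)$ and $e^{-\omega^2/2}\cosh(4\sigma\omega)$. Therefore

$$
(z,\eta)\mapsto\sigma z+\eta\quad\text{maps}\quad\varrho(z-m/\sigma)\chi(\eta)\varphi(\eta)\,dz\,d\eta\quad\text{to}\quad\mathcal N(m,1).\tag{7.2}
$$

Replace each site $v$ by two sites carrying $z_v$ and $\eta_v$. Join two new sites if the original sites are equal or adjacent. The new graph has degrees at most $2\Delta+1$. At the $\eta$-sites take $\lambda=\varphi$ and $k=1$. At the $z$-sites take $\lambda=\varrho$ and

$$
k_{t,v}=\chi(\eta'_v)\,e^{\psi_v}\,\frac{\varrho(z-m_v/\sigma)}{\varrho(z)},\qquad\text{evaluated at }x'=y_{t-1}+\bar r(\sigma z'+\eta').
$$

By (7.2) and induction, the Bayesian filter is the image of $\prod_v\chi(\eta_v)\,\pi_t(dz,d\eta)$ under $x=y_t+\bar r(\sigma z+\eta)$. Condition (A1) holds with an absolute constant $M$.

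For (A2), put $n=\sum_{w\in\bar v}(|z'_w|+|\eta'_w|)$. On the strips, $|\delta|\le r\Gamma n$ and $|\operatorname{Im}\delta|\le Cr$. The three factors of $k_{t,v}$ obey the following bounds:

- $|\chi(\eta_v')-1|\le C\sigma(1+n)$.
- $|\psi_v|\le C(c_0n+r^2n^2)$ and $\operatorname{Re}\psi_v\le C(c_0n+r^2)$. Also $|e^\psi-1|\le|\psi|e^{\max(\operatorname{Re}\psi,0)}$.
- The logarithm of the last factor is at most $C(c_0+r^2n)/\sigma$ in modulus, once $|\operatorname{Im}m_v|\le\sigma$. Here we use that $(\log\varrho)'$ is bounded on $S_3$.

Given $\varepsilon'\in(0,1)$, choose first $\sigma$ and then $c_0,r_0$ so small that each factor is within $\varepsilon'e^{\kappa n/4}$ of $1$. Then $|k_{t,v}-1|\le7\varepsilon'e^{3\kappa n/4}$, which gives (A2) for small $\varepsilon'$.

Finally, $G_{t,v}=\chi(\eta'_v)e^{\psi_v}$ at the $z$-sites. The filter density of $X_D$ equals $R_V[\pi_{t-1}]$, with $g=G_t$, with the $z$-sites over $D$ as root, and with $j_v=G_{t,v}\varphi(X_v-m_v)$. For small $r_0$,
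$$|j_v|\le Ce^{\kappa n/2}e^{|m_v|}e^{-|X_v|}\le Ce^{-|X_v|}E_v .$$
Apply Theorem 6.2(b) and integrate over $X_D$. ∎

**Proposition 7.3 (no exponent above one).** *In the setting and coordinates of Corollary 7.1(i), fix $t\ge1$, $v\in V$ and $\gamma\in(0,1)$. For all large $N$ and all real numbers $z_1,\dots,z_N$, there is a holomorphic $F$ on $S_2$ with $|F|\le1$ and*
$$\Big|\frac1N\sum_iF(z_i)-\pi_{t,v}(F)\Big|\ge N^{-1-\gamma}.$$

**Proof.** We have $\pi_{t,v}(z)/\lambda_{t,v}(z)-1=R_V[\pi_{t-1}]$ for $g=G_t$ and $j_v=k_{t,v}(\cdot,z)-G_{t,v}$. By Lemma B.3(b), this is at most $4\varepsilon/\varepsilon_\theta\le1/16$ in modulus. Hence $\pi_{t,v}([z,\infty))=\exp(-z^2/2+O(z))$ as $z\to\infty$.

Let $F_\zeta(z)=\exp(-e^{\pi(\zeta-z)/4})$ for real $\zeta$, and let $h=\frac4\pi\log(3\log N)$. Then $|F_\zeta|\le1$ on $S_2$. On the real line $F_\zeta$ is positive, is at least $1/e$ on $[\zeta,\infty)$, and is at most $N^{-3}$ on $(-\infty,\zeta-h]$.

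Take $\zeta=\sqrt{(2+\gamma)\log N}$. The tail masses beyond $\zeta-h$ and $\zeta+h$ are both $N^{-1-\gamma/2+o(1)}$. If some $z_i\ge\zeta$, the error for $F_\zeta$ is at least $(1-o(1))/(eN)$. Otherwise the error for $F_{\zeta+h}$ is at least $N^{-1-\gamma/2+o(1)}$. ∎

## 8 Conclusion

For weakly dependent analytic models, localization supplies the structure that transported QMC needs. A local observable of a particle is a rapidly convergent sum of functions of a few nearby input coordinates (Lemma B.2), and one point set integrates all these functions accurately. The resulting filter converges to the Bayesian filter faster than Monte Carlo, uniformly in time and in the number of sites.

The result has several limits. The threshold $\varepsilon$ given by the proof is very small and shrinks as $\alpha\to1$. The point set comes from the local lemma and is not explicit, although the method of Moser and Tardos (2010) suggests how to search for it. The Lorenz–96 flow is not covered, since we require finite range and a global Lipschitz bound. We have not tested the method numerically. Extending the theorem to strong on-site memory, or to Gaussian noise with unrestricted innovations, remains open.

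## Appendix A: Auxiliary Results on Point Sets

**Proof of Proposition 6.1.** Draw pairs $(a_w,\sigma_w)$, $w\in V$, independently and uniformly from $\{0,\dots,N-1\}\times[0,1)$. Put $q_w^{(i)}=ia_w/N+\sigma_w\bmod1$. These points lie in the open cube almost surely. We first bound one discrepancy by the usual averaging argument for lattice rules (cf. Nichols and Kuo, 2014).

The function $q\mapsto p-\mathbf 1\{q\le p\}$ has mean zero. For $n\ne0$, its $n$th Fourier coefficient has modulus at most $\min(p,1-p,1/|n|)$. The square of this bound has integral at most $C|n|^{\vartheta-2}$ against $(p(1-p))^{-1-\vartheta}dp$. Since $2-\vartheta=1+\beta$, Parseval's identity in the shifts gives

$$
\mathbb E[\mathcal D_B^2\mid a]\le\sum_{n\in(\mathbb Z\setminus\{0\})^B}\mathbf 1\{n\cdot a_B\equiv0\bmod N\}\prod_{w\in B}C|n_w|^{-1-\beta}.
$$

Raise this to the power $1/(2\beta)<1$, using Jensen's inequality on the left and subadditivity on the right. The resulting exponent $(1+\beta)/(2\beta)$ exceeds $1$.

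Since $N$ is prime, the congruence has probability $1/N$ unless $N$ divides every $n_w$. In the latter case, rescaling the sum gains a factor of at most $1/N$. So $\mathbb E\,\mathcal D_B^{1/\beta}\le C_0^{|B|}/N$ for some $C_0=C_0(\beta)\ge1$. By Markov's inequality, the event $\mathcal E_B$ that (6.3) fails for $B$ has probability at most $(C_0/K_0)^{\tau(B)}$.

The event $\mathcal E_B$ depends only on the variables at sites of $B$. The Lovász local lemma (Alon and Spencer, 2016, Lemma 5.1.1) states that all these events are avoided with positive probability if there are $\nu_B\in[0,1)$ such that
$$\mathbb P(\mathcal E_B)\le\nu_B\prod_{B'\cap B\neq\emptyset}(1-\nu_{B'})\qquad\text{for all }B.$$
Take $\nu_B=(8\Delta^2)^{-\tau(B)}$. By (3.2), $\sum_{B'\ni w}\nu_{B'}\le1/3$ for each $w$, so the product is at least $e^{-|B|}$. Thus $K_0=8e\Delta^2C_0$ suffices. ∎

From now on Assumption 5.1 and (6.3) are in force, and we set

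$$
\kappa=\frac{\vartheta}{4M(\Delta+1)},\qquad H_Y(x)=\exp\Big(\frac\vartheta{4M}\sum_{w\in Y}|\operatorname{Re}x_w|\Big),\qquad m_0=\pi\sqrt M .
$$

Note that $\prod_{u\in A}E_u\le H_{\bar A}$. Moving each coordinate by at most $2$ multiplies $H_Y$ by at most $e^{|Y|}$, and $E_u$ by at most $e$.

Integrating (A1) over the tail beyond a real point $x$ gives, for $p=\Lambda_{t,v}(x)$,

$$
p(1-p)\le M^2\lambda_{t,v}(x),\qquad p(1-p)\le Me^{-|x|/M}.\tag{A.1}
$$

The second inequality implies $\int e^{|x|/(2M)}\lambda_{t,v}(x)\,dx\le m_0$. Hence $\lambda_t(H_Y)\le m_0^{|Y|}$.

**Lemma A.1 (quadrature).** *There is $K=K(M,\beta)\ge2em_0$ such that every holomorphic $F$ on $S_1^Y$ with $|F|\le H_Y$ satisfies*

$$
\Big|\frac1N\sum_iF(\xi_t^{(i)})-\lambda_t(F)\Big|\le K^{|Y|}K_0^{\tau(Y)}N^{-\beta}.
$$

*Moreover,*
$$\frac1N\sum_iH_Y(\xi_t^{(i)})\le(4KK_0)^{\tau(Y)}.\tag{A.2}$$

**Proof.** In one variable, $F(\xi)=\lambda(F)+\int F'(x)(\Lambda(x)-\mathbf 1\{\xi\le x\})\,dx$. Applying this in every coordinate expresses the quadrature error as

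$$
\sum_{\emptyset\ne B\subseteq Y}\int_{\mathbb R^B}\lambda_{t,Y\setminus B}(\partial_BF)(x_B)\;\frac1N\sum_i\prod_{w\in B}\big(\Lambda_{t,w}(x_w)-\mathbf 1\{\xi^{(i)}_{t,w}\le x_w\}\big)\,dx_B .
$$

Here $\partial_B=\prod_{w\in B}\partial_w$. Cauchy's estimate gives $|\partial_BF|\le e^{|B|}H_Y$ at real points, so all integrals converge absolutely by (A.1).

Substitute $p_w=\Lambda_{t,w}(x_w)$. By (A.1),
$$e^{\vartheta|x|/(4M)}\,dx\le M^3(p(1-p))^{-1-\vartheta/4}\,dp .$$
By Cauchy–Schwarz, the term for $B$ is at most $m_0^{|Y\setminus B|}(eM^3I^{1/2})^{|B|}\mathcal D_B$, where $I=\int_0^1(p(1-p))^{-1+\vartheta/2}dp<\infty$. Summing over $B$ and using (6.3) proves the first claim.

For (A.2), apply the first claim to $F=\prod_{w\in Y}\cosh(\vartheta x_w/(4M))$, and use $H_Y\le2^{|Y|}F$ at real points. ∎

## Appendix B: Auxiliary Results for the Proof of Theorem 6.2

For $\theta,Q\ge1$ put $\omega_{\theta,Q}(B)=\theta^{\tau(B)}Q^{|B|}$. By (3.1), this weight is submultiplicative on intersecting sets. An *array* is a family $a=(a_{v,B})_{v\in B\subseteq V}$ of nonnegative numbers. Its norm is

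$$
|a|_{\theta,Q}=\max_{w\in V}\sum_{B\ni w}\sum_{v\in B}\omega_{\theta,Q}(B)\,a_{v,B}.
$$

A *field* is a family $b=(b_{v,B})_{v\in B\subseteq V}$, where $b_{v,B}(s,x_B)$ is bounded and holomorphic on $\{|s|<2\}\times S_2^B$. Its velocity is $b_v=\sum_{B\ni v}b_{v,B}$, and its norm is
$$\|b\|_\theta=\big|(\sup|b_{v,B}|)_{v,B}\big|_{\theta,2K}.$$

The two parameters in the weight have separate roles. The estimates below lose factors exponential in $|B|$, which the smallness of $\varepsilon$ recovers. The exact recursion loses no factor exponential in $\tau(B)$, so it can be iterated indefinitely.

**Lemma B.1 (composition).** *Let $U_v(\xi)=\sum_{B\ni v}U_{v,B}(\xi_B)$, where $U_{v,B}$ is holomorphic on $S_1^B$. Suppose $|U_{v,B}|\le\bar U_{v,B}$ for an array with $|\bar U|_{\theta,K}\le1/2$. Then there are numbers $c(D,Y)\ge0$ for $\emptyset\ne D\subseteq Y$, depending only on $\bar U$, with the following properties.*

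*(a) If $F$ is holomorphic on $S_2^D$, then $F(\xi+U(\xi))=\sum_{Y\supseteq D}F_Y(\xi_Y)$, with $F_Y$ holomorphic on $S_1^Y$ and*
$$|F_Y(\xi_Y)|\le c(D,Y)\max_{|x-\xi_D|_\infty\le1}|F(x)| .$$

*(b) $\sum_Y\omega_{\theta,K}(Y)\,c(D,Y)\le\omega_{\theta,2K}(D)$.*

*(c) For every array $a$, the array $a'_{v,Y}=\sum_{D:\,v\in D\subseteq Y}a_{v,D}\,c(D,Y)$ satisfies $|a'|_{\theta,K}\le2|a|_{\theta,2K}$.*

**Proof.** Expand $F$ in its Taylor series at $\xi_D$. Every coefficient is bounded by the maximum in (a), and $|U_u|\le1/2$. Now multiply out the powers of each $U_u$.

The resulting terms are indexed by choosing, for each $u\in D$, a finite ordered list of sets $B\ni u$. Lists may be empty. Let $F_Y$ collect the terms for which the union of $D$ and all listed sets is $Y$. Let $c(D,Y)$ be the corresponding sum of products of the $\bar U_{u,B}$. This proves (a).

Write $\omega=\omega_{\theta,K}$. Every listed set meets $D$, so $\omega(Y)$ is at most $\omega(D)$ times the product of the weights of the listed sets. The weighted sum over one list is at most $\sum_{n\ge0}2^{-n}=2$. This proves (b).

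For (c), fix $w$ and consider the terms with $w\in Y$. Those with $w\in D$ contribute at most $|a|_{\theta,2K}$, by (b).

In every other term, some list entry $(u,B)$ has $w\in B$. Mark such an entry. It splits its list into two, so the weighted sum over all other entries is at most $2^{|D|+1}$. These terms therefore contribute at most

$$
\sum_{B\ni w}\sum_{u\in B}\omega(B)\bar U_{u,B}\sum_{D\ni u}\sum_{v\in D}2^{|D|+1}\omega(D)\,a_{v,D}\le\tfrac12\cdot2|a|_{\theta,2K}.\qquad∎
$$

**Lemma B.2 (locality of the flow).** *Let $\|b\|_\theta\le1/4$. For $\xi\in S_1^V$, the solution of $\dot X=b(s,X)$, $X(0)=\xi$, exists on $[0,1]$. The map $T_b(\xi)=X(1)$ has the form $\xi+U(\xi)$, with $U$ as in Lemma B.1.*

**Proof.** The velocity is bounded by $1/4$ in the maximum norm and is Lipschitz on $S_{3/2}^V$. So the solution exists, and it is the limit of $\xi+U_s^n(\xi)$ for the Picard iterates
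$$U^0_s=0,\qquad U^{n+1}_s(\xi)=\int_0^sb\big(s',\xi+U^n_{s'}(\xi)\big)\,ds'.$$

Suppose $U^n_s$ has a decomposition as in Lemma B.1, continuous in $s$, with one bounding array for all $s\in[0,1]$. Apply parts (a) and (c) of that lemma to the functions $b_{v,D}$ and integrate. This gives such a decomposition of $U_s^{n+1}$, with array norm at most $2\|b\|_\theta\le1/2$.

There are finitely many terms $U^n_{1,v,B}$, and they are uniformly bounded and holomorphic. By Montel's theorem they converge along a subsequence, along which the bounding arrays also converge. The limits give the required decomposition. ∎

For $\|b\|_\theta\le1/4$ define $\mu_{t,b}(F)=\int F(T_b(\xi))\,\lambda_t(d\xi)$. For real $b$ this is a probability measure. For complex $b$ it is a linear functional on holomorphic functions, and

$$
|\mu_{t,b}(F)|\le(em_0)^{|D|}\qquad\text{if }|F|\le H_D\text{ on }S_2^D.\tag{B.1}
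$$

Solutions of differential equations depend holomorphically on holomorphic parameters. By dominated convergence, $b\mapsto\mu_{t,b}(F)$ is therefore holomorphic along complex lines. For any scalar function $\phi$ with this property, Cauchy's estimate along a segment gives

$$
|\phi(b)-\phi(b')|\le8\,\|b-b'\|_\theta\sup_{\|b''\|_\theta\le1/4}|\phi(b'')|\qquad\text{if }\|b\|_\theta,\|b'\|_\theta\le\tfrac18 .\tag{B.2}
$$

We use the following form of the theorem of Kotecký and Preiss (1986); see Friedli and Velenik (2017, Proposition 5.3 and Theorem 5.4).

> **Cluster expansion.** Consider finitely many *polymers* $\gamma$, each with a nonempty support in $V$ and a complex activity satisfying $|z(\gamma)|\le\bar z(\gamma)$. Suppose that
> $$\sum_{\gamma:\,w\in\operatorname{supp}\gamma}\bar z(\gamma)e^{|\operatorname{supp}\gamma|}\le1\qquad\text{for all }w\in V.$$
> Then the sum of $\prod z(\gamma)$ over all families of polymers with pairwise disjoint supports equals
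> $$\exp\sum_{n\ge1}\sum_{\gamma_1,\dots,\gamma_n}\mathfrak u(\gamma_1,\dots,\gamma_n)\prod_lz(\gamma_l).$$
> The Ursell coefficients $\mathfrak u$ do not depend on the activities, and they vanish unless the intersection graph of the supports is connected. For each $w$, the sum of $|\mathfrak u|\prod_l\bar z(\gamma_l)$ over all tuples in which some support contains $w$ is at most $1$.

Put
$$
\varepsilon_\theta=\frac1{8eK(\Delta+1)(2\theta K)^{\Delta+1}}.\tag{B.3}
$$
Call $(D,g,j)$ *$\theta$-admissible* if all $g_u$ and $j_u$ are holomorphic on $S_2^{\bar u}$, with $|g_u-1|\le\varepsilon_\theta E_u/2$ and $|j_u|\le E_u$.

**Lemma B.3 (decay of the cluster terms).** *Let $\|b\|_\theta\le1/4$ and $\mu=\mu_{t,b}$.*

*(a) For $\theta$-admissible data, $|Z_A[\mu]|\ge e^{-|A|}$. If $b$ and $g$ are real, then $Z_A[\mu]>0$.*

*Let $\bar W_{D,B}$ be the supremum of $|W_B[\mu]|$ over all $\theta$-admissible data with root $D$. Then:*

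*(b) $\big|(\bar W_{\{v\},B})_{v,B}\big|_{\theta,2K}\le2/\varepsilon_\theta$.*

*(c) $\sum_{B\supseteq D}\omega_{\theta,2K}(B)\bar W_{D,B}\le\omega_{\theta,2K}(D)\,(2e^2/\varepsilon_\theta)^{|D|}$.*

**Proof.** *Step 1: polymers.* Assume for now only that $|g_u-1|\le\varepsilon_\theta E_u$. By Lemmas B.1 and B.2,

$$
g_u(T_b(\xi))=1+\sum_{Y\supseteq\bar u}g_{u,Y}(\xi_Y),\qquad |g_{u,Y}|\le e\,\varepsilon_\theta\,c_{u,Y}E_u,
$$

where $c_{u,Y}=c(\bar u,Y)$, and $c_{u,Y}=0$ if $Y\not\supseteq\bar u$. Lemma B.1(c), applied to $a_{u,D}=\mathbf 1\{D=\bar u\}$, gives

$$
|c|_{\theta,K}\le2(\Delta+1)(2\theta K)^{\Delta+1}.\tag{B.4}
$$

A polymer is a nonempty set of pairs $(u,Y)$, with $Y\supseteq\bar u$ and distinct *labels* $u$, whose sets $Y$ have a connected intersection graph. Its support is the union of these sets. Its activity is $z(\gamma)=\lambda_t(\prod_{(u,Y)\in\gamma}g_{u,Y})$.

Multiply out the product defining $Z_A$. Since $\lambda_t$ is a product measure, $Z_A$ is the sum of $\prod z(\gamma)$ over families of polymers with disjoint supports and labels in $A$. Disjoint supports force distinct labels, because $u\in Y$.

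The labels within a polymer are distinct, so the product of their $E_u$ is at most $H_{\operatorname{supp}\gamma}$. Hence
$$|z(\gamma)|\le z_0(\gamma):=\prod_{(u,Y)\in\gamma}e\,\varepsilon_\theta\,m_0^{|Y|}c_{u,Y}.$$
We take $\bar z(\gamma)=z_0(\gamma)\prod_{(u,Y)\in\gamma}4K\theta^{\tau(Y)}$.

*Step 2: the convergence condition.* Put $\nu_{u,Y}=4eK\varepsilon_\theta\theta^{\tau(Y)}(em_0)^{|Y|}c_{u,Y}$. Then $\bar z(\gamma)e^{|\operatorname{supp}\gamma|}\le\prod_\gamma\nu_{u,Y}$. By (B.3), (B.4) and $K\ge2em_0$,
$$\sum_{(u,Y):\,w\in Y}2^{|Y|}\nu_{u,Y}\le1\qquad\text{for every }w.$$

Let $\Sigma_n$ be the maximum over $w$ of the sum of $\prod_\gamma\nu_{u,Y}$ over polymers with at most $n$ pairs and with $w$ in their support. From such a polymer, remove one pair $(u,Y)$ with $w\in Y$. The rest splits into polymers with disjoint supports, each meeting $Y$. These can be assigned to distinct sites of $Y$. Therefore
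$$\Sigma_n\le\max_w\sum_{(u,Y):\,w\in Y}\nu_{u,Y}(1+\Sigma_{n-1})^{|Y|}.$$
Since $\Sigma_0=0$, induction gives $\Sigma_n\le1$ for all $n$. So the cluster expansion applies.

*Step 3: grouping by labels.* Group the tuples in the expansion by the set $B$ of all their labels. This gives
$$Z_A=\exp\sum_{\emptyset\ne B\subseteq A}\Psi_B,$$
where $\Psi_B$ depends only on $(g_u)_{u\in B}$ and not on $A$. We have $|\Psi_B|\le\bar\Psi_B$, where $\bar\Psi_B$ is the corresponding sum of $|\mathfrak u|\prod z_0$. The numbers $\bar\Psi_B$ do not depend on $g$.

In a contributing tuple, (3.1) shows that $\tau(B)$ is at most the sum of $\tau(Y)$ over all pairs. Also, $|B|$ is at most the number of pairs. By the choice of $\bar z$,

$$
\sum_{B\ni w}\omega_{\theta,4K}(B)\,\bar\Psi_B\le1\qquad\text{for every }w.\tag{B.5}
$$

This gives $|Z_A|\ge e^{-|A|}$. For real data, $Z_A$ is real and nonzero along the path $1+h(g-1)$, $0\le h\le1$. It is therefore positive, and (a) is proved.

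*Step 4: ratios.* For admissible data, replace $g_u$ by $g_u+\zeta_uj_u$ for $u\in D$, with $|\zeta_u|\le\varepsilon_\theta/2$. Steps 1–3 still apply.

If $D=\{v\}$, then $R_A=\partial_\zeta\log Z_A|_{\zeta=0}$. By uniqueness in Möbius inversion, $W_B=\partial_\zeta\Psi_B|_{\zeta=0}$. Cauchy's estimate gives $|W_B|\le2\bar\Psi_B/\varepsilon_\theta$. Now (b) follows from (B.5) and $|B|\le2^{|B|}$.

For general $D$, $R_A$ is the coefficient of $\prod_{u\in D}\zeta_u$ in
$$\frac{Z_A(\zeta)}{Z_A(0)}=\exp\sum_{B'\subseteq A,\ B'\cap D\ne\emptyset}\big(\Psi_{B'}(\zeta)-\Psi_{B'}(0)\big).$$
Expand the exponential and group the products by $B=D\cup B'_1\cup\dots\cup B'_n$. The group for $B$ does not depend on $A$, so its coefficient of $\prod\zeta_u$ is $W_B$.

Bound each factor by $2\bar\Psi_{B'}$. By submultiplicativity and (B.5), the resulting bounds have $\omega_{\theta,2K}$-weighted sum at most $\omega_{\theta,2K}(D)e^{2|D|}$. Cauchy's estimate in $\zeta$ proves (c). ∎

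**Lemma B.4 (exact transport and contraction).** *Let $\varepsilon\le\varepsilon_\theta/(64M^2)$. For $\|b\|_\theta\le1/4$, let $\Phi_t(b)$ have the terms $W_B[\mu_{t-1,b}]$ for the choice (6.2).*

*(a) The data (6.2) are $\theta$-admissible for $|s|<2$ and $x\in S_2^V$. Moreover, $\|\Phi_t(b)\|_\theta\le1/16$.*

*(b) $\Phi_t$ is $\frac12$-Lipschitz for $\|\cdot\|_\theta$ on the ball $\|b\|_\theta\le1/8$.*

*(c) If $b$ is real and $\mu_{t-1,b}=\pi_{t-1}$, then $\mu_{t,\Phi_t(b)}=\pi_t$.*

**Proof.** (a) By (A2), $|G_v-1|\le\varepsilon E_v$. Hence $|k_v^s-1|\le5\varepsilon E_v$ for $|s|<2$. Since $(G_v-k_v)\lambda_v$ integrates to zero, for real $z$ and either sign we have

$$
J_v(x',z)=\mp\int_0^\infty\big(G_v(x')-k_v(x',z\pm h)\big)\frac{\lambda_v(z\pm h)}{\lambda_v(z)}\,dh .
$$

By (A1), both integrals converge locally uniformly on $S_2^{\bar v}\times S_2$. They therefore define the same holomorphic extension. Choosing the sign of $\operatorname{Re}z$ gives $|J_v|\le2M^2\varepsilon E_v\le E_v$.

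The terms of $\Phi_t(b)$ are holomorphic in $(s,x)$, because the denominators do not vanish. They are linear in $J_v$. So Lemma B.3(b) gives $\|\Phi_t(b)\|_\theta\le4M^2\varepsilon/\varepsilon_\theta\le1/16$.

(b) Fix $w$. For each pair $(v,B)$ with $v,w\in B$, fix an evaluation point $P_{v,B}$ and a complex number $\sigma_{v,B}$ of modulus one. Apply (B.2) to
$$\phi(b)=\sum_{B\ni w}\sum_{v\in B}\omega_{\theta,2K}(B)\,\sigma_{v,B}\,\Phi_t(b)_{v,B}(P_{v,B}),$$
which is bounded by $1/16$. Then take the supremum over all choices.

(c) By Möbius inversion, the velocity of $\Phi_t(b)$ at site $v$ is $R_V[\pi_{t-1}]$. Put
$$\rho_s(x)=\lambda_t(x)\,\pi_{t-1}\Big(\prod_uk_u^s(\cdot,x_u)\Big).$$
This function is smooth, and it is positive by Lemma B.3(a). By (6.1) and the product rule, it solves the continuity equation for this velocity.

The velocity is bounded and Lipschitz, so its flow $X_s$ is a diffeomorphism, and $\rho_s(X_s)\det\nabla X_s$ is constant in $s$. Thus the flow carries $\rho_0$ to $\rho_1$. Finally, $\rho_0$ is a positive multiple of $\lambda_t$, and $\rho_1$ is the right-hand side of (5.1). ∎

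**Lemma B.5 (sampling error).** *There is $C_2=C_2(M,\beta,\Delta)\ge1$ with the following property. Let $\theta\ge K_0$, and let $b$ be real with $\|b\|_\theta\le1/4$. Let $\hat\mu$ be the empirical measure of real points with $|x^{(i)}-T_b(\xi_t^{(i)})|_\infty\le1/N$.*

*(a) If $F$ is holomorphic on $S_2^D$ and $|F|\le H_D$, then $|\hat\mu(F)-\mu_{t,b}(F)|\le C_2^{\tau(D)}N^{-\beta}$.*

*(b) Suppose $C_2^L\le N^\beta$. For all $\theta$-admissible data and all $B\supseteq D$ with $\tau(B)\le L$,*
$$|Z_B[\hat\mu]|\ge\tfrac12e^{-L},\qquad |W_B[\hat\mu]-W_B[\mu_{t,b}]|\le C_2^LN^{-\beta}.$$

**Proof.** (a) Apply Lemmas B.1 and B.2 with $K_0$ in place of $\theta$. This gives $F\circ T_b=\sum_YF_Y$ with $|F_Y|\le e^{|D|}c(D,Y)H_Y$. By Lemma A.1 and Lemma B.1(b), the error at the points $T_b(\xi_t^{(i)})$ is at most
$$e^{|D|}\sum_Yc(D,Y)K^{|Y|}K_0^{\tau(Y)}N^{-\beta}\le(2eKK_0)^{\tau(D)}N^{-\beta}.$$
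By Cauchy's estimate, moving to $x^{(i)}$ changes the value of $F$ by at most $N^{-1}|D|e^{|D|}H_D(\xi^{(i)}_t)$. Average this over $i$ using (A.2).

(b) Here $L\ge1$, and $C$ denotes constants depending only on $M,\beta,\Delta$. Let $D\subseteq A\subseteq B$. The integrands in the numerator and denominator of $R_A$ are bounded by $2^LH_{\bar A}$, and $\tau(\bar A)\le(\Delta+1)L$.

By (B.1), their exact integrals are at most $C^L$. By the estimate just proved, their sampling errors are at most $C^LN^{-\beta}$. The exact denominator has modulus at least $e^{-L}$, by Lemma B.3(a).

If $C_2$ is large enough, the empirical denominator therefore has modulus at least $e^{-L}/2$, and $|R_A[\hat\mu]-R_A[\mu_{t,b}]|\le C^LN^{-\beta}$. Sum over the at most $2^L$ sets $A$ in (4.1), and enlarge $C_2$. ∎

**Lemma B.6 (cost).** *Let $\gamma=1-\alpha$. There is $c_1=c_1(\alpha,M,\Delta)\in(0,1]$ such that, if $c\le c_1$ in the proof of Theorem 6.2, one cycle takes $O(|V|N^{1+\gamma})$ operations.*

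**Proof.** The velocity $b_t$ is holomorphic and bounded by $1/8$ in the maximum norm. Its derivatives of each order on $[0,1]\times\mathbb R^V$ are therefore bounded in that norm, independently of $V$, $t$ and $N$.

Take an explicit Runge–Kutta method of fixed order greater than $2/\gamma$, with nodes in $[0,1]$. By the classical error bound (Hairer, Nørsett and Wanner, 1993, Section II.3), $O(N^{\gamma/2})$ steps give accuracy $1/(2N)$. For bounded $N$, direct evaluation of the velocity proves the claim. For large $N$, it suffices to evaluate each stage velocity to accuracy $N^{-2}$, and all stage values stay within $1/4$ of $\xi_t^{(i)}$.

Fix a stage, a site $v$, and a set $A\ni v$ with $\tau(A)\le L$. Since $L\le\log N$, the constants $C$ below can be taken independent of $c$ and $\theta$.

Round each $\xi^{(i)}_{t,A}$ to the nearest point of $(\frac12\mathbb Z)^A$. The stage value is within $1/2$ of this centre. By (A.2), every centre has $\ell^1$ norm at most $C\log N$.

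On the unit polydisc about a centre, the numerator and denominator of $R_A$ are holomorphic and bounded by $N^C$. The denominator has modulus at least $N^{-C}$. Their Taylor polynomials of total degree $n$ have error at most $N^C2^{-n}$ at the stage values. Since (4.1) has at most $N^C$ terms, a degree $n=\lceil C\log N\rceil$ gives the required accuracy.

The number of centres and the number of monomials are both at most
$$\#\{m\in\mathbb Z^L:|m|_1\le C\log N\}\le N^{Ch}\Big(\sum_{l\in\mathbb Z}e^{-h|l|}\Big)^L\qquad\text{for every }h>0.$$
Choose first $h$ and then $c_1$ so small that this is at most $N^{\gamma/8}$, and also that $(8\Delta^2)^L\le N^{\gamma/8}$. By (3.2), the latter bounds the number of terms in (4.1).

Each Taylor coefficient is an ensemble average of products of at most $L$ one-site coefficients, so it costs $O(NL)$ operations. Grouping the particles by centre, computing all coefficients, and evaluating the polynomials at all particles thus costs $O(N^{1+\gamma/4}\log^2N)$. Summing over the terms in (4.1), the sites and the stages gives $O(|V|N^{1+7\gamma/8}\log^2N)$ operations. ∎

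## References

- N. Alon and J. H. Spencer (2016). *The Probabilistic Method*, 4th ed. Wiley.
- J. Chen and Y. Yu (2026). Diffusion quasi-Monte Carlo. arXiv:2608.11055.
- X. Cheng, D. Sanz-Alonso and N. Waniorek (2026). Time-uniform accuracy of ensemble Kalman filters with localization. arXiv:2609.23927.
- S. Cocco and R. Monasson (2011). Adaptive cluster expansion for inferring Boltzmann machines with noisy data. *Phys. Rev. Lett.* 106.
- C. J. Earle and R. S. Hamilton (1970). A fixed point theorem for holomorphic mappings. *Proc. Sympos. Pure Math.* 16.
- A. Farchi and M. Bocquet (2018). Comparison of local particle filters and new implementations. *Nonlinear Process. Geophys.* 25.
- P. Fearnhead (2005). Using random quasi-Monte-Carlo within particle filters, with application to financial time series. *J. Comput. Graph. Statist.* 14.
- S. Friedli and Y. Velenik (2017). *Statistical Mechanics of Lattice Systems*. Cambridge University Press.
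- M. Gerber and N. Chopin (2015). Sequential quasi Monte Carlo. *J. R. Stat. Soc. B* 77.
- G. A. Gottwald, S. Liu, Y. Marzouk, S. Reich and X. T. Tong (2025). Localized diffusion models. Preprint.
- L. Greengard and J. Strain (1991). The fast Gauss transform. *SIAM J. Sci. Stat. Comput.* 12.
- E. Hairer, S. P. Nørsett and G. Wanner (1993). *Solving Ordinary Differential Equations I*, 2nd ed. Springer.
- T. Helmuth, W. Perkins and G. Regts (2020). Algorithmic Pirogov–Sinai theory. *Probab. Theory Related Fields* 176.
- R. Kikuchi (1951). A theory of cooperative phenomena. *Phys. Rev.* 81.
- I. Klebanov, C. Schillings and D. Wrischnig (2026). Mixture-weighted ensemble Kalman filter with quasi-Monte Carlo transport. arXiv:2601.18992.
- I. Klebanov and T. J. Sullivan (2023). Transporting higher-order quadrature rules: Quasi-Monte Carlo points and sparse grids for mixture distributions. arXiv:2308.10081.
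- R. Kotecký and D. Preiss (1986). Cluster expansion for abstract polymer models. *Comm. Math. Phys.* 103.
- M. Morzfeld, X. T. Tong and Y. M. Marzouk (2019). Localization for MCMC: sampling high-dimensional posterior distributions with local structure. *J. Comput. Phys.* 380.
- R. A. Moser and G. Tardos (2010). A constructive proof of the general Lovász local lemma. *J. ACM* 57.
- J. A. Nichols and F. Y. Kuo (2014). Fast CBC construction of randomly shifted lattice rules achieving $O(n^{-1+\delta})$ convergence for unbounded integrands over $\mathbb R^s$ in weighted spaces with POD weights. *J. Complexity* 30.
- J. Poterjoy (2016). A localized particle filter for high-dimensional nonlinear systems. *Mon. Weather Rev.* 144.
- P. Rebeschini and R. van Handel (2014). Comparison theorems for Gibbs measures. *J. Stat. Phys.* 157.
- P. Rebeschini and R. van Handel (2015). Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.* 25.
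- M. Rigol, T. Bryant and R. R. P. Singh (2006). Numerical linked-cluster approach to quantum lattice models. *Phys. Rev. Lett.* 97.
- I. H. Sloan and H. Woźniakowski (1998). When are quasi-Monte Carlo algorithms efficient for high dimensional integrals? *J. Complexity* 14.
- C. Snyder, T. Bengtsson, P. Bickel and J. Anderson (2008). Obstacles to high-dimensional particle filtering. *Mon. Weather Rev.* 136.
- Z. Zeng and J. Chen (2026). Flow matching transport for quasi-Monte Carlo integration. arXiv:2601.01072.
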